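# A SHORT PROOF OF PRÉKOPA'S CONVEXITY THEOREM FOR A NORMAL TECHNOLOGY MATRIX WITH PROPORTIONAL CROSS-COVARIANCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prékopa showed that the constraint $\mathsf P(Ax\le\beta)\ge p$ defines a convex set if $p\ge 1/2$ and the columns of $(A,-\beta)$ are jointly normal, with all cross-covariance matrices proportional to one covariance matrix. An elementary and self-contained proof is given, which includes the singular cases. The theory of logarithmic concave measures is replaced by the observation that a certain finite constant cannot exceed its own square root.

## 1 Introduction

Let $A$ be a random $m\times n$ matrix and $\beta$ a random vector with $m$ components. The reliability of a decision $x\in\mathbb R^n$ is

$$G(x)=\mathsf P(Ax\le\beta). \tag{1.1}$$

Inequalities and absolute values of vectors are understood componentwise, and $\|\cdot\|$ denotes the Euclidean norm. When a programming problem contains the constraint

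$$G(x)\ge p, \tag{1.2}$$

one wants to know whether the vectors satisfying it form a convex set. The main result of Prékopa's paper [8, Theorem 3] says that they do if $p\ge1/2$ and the columns of $(A,-\beta)$ are jointly normal with proportional cross-covariance matrices. It is stated precisely as Theorem 2 below.

The proof in [8] reduces the question to the logarithmic concavity of the normal distribution function, and takes this from the general theorem of [7]. The difficulty lies in the quoted theorem. Its customary short proofs first establish the one-dimensional Prékopa–Leindler inequality, by means of level sets or a monotone transport, and then use induction on the dimension (see [4]).

We need neither of these steps, and we work only with normal probabilities of rectangles. The tools are one affine substitution and the independence of the sum and the difference of two independent, identically distributed normal vectors. The perturbation used in [8] for singular covariance matrices is also unnecessary. Our argument rests on a direct proof of the following known inequality.

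**THEOREM 1** *Let $\eta$ be a normal random vector with zero expectation and an arbitrary, possibly singular, covariance matrix. Then $F(y)=\mathsf P(\eta\le y)$ satisfies, for all vectors $c,d$,*

$$F(c+d)\,F(c-d)\le F(c)^2. \tag{1.3}$$

Several ingredients come from earlier work. The reduction of Theorem 2 to Theorem 1 is Prékopa's. We write it in homogeneous form, much as Lubin, Bienstock and Vielma [5] do for two-sided constraints. Inequality (2.1) below, with constant 1, is a special case of the theorem of Anderson [1], who derived it from the Brunn–Minkowski inequality. The passage from such an inequality to logarithmic concavity by taking sums and differences is classical; to our recollection it goes back to Davidovič, Korenbljum and Hacet [3]. For the same substitution with normal measures see [9]. Applying an inequality with its unknown best constant after doubling the variables is familiar from Ball's argument for the Brascamp–Lieb inequalities (see [2], [6]), and removing a constant by taking roots is the idea of the tensor power trick.

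What we have not found in the literature is the way these ideas are joined here. Anderson's inequality with a constant $\kappa$ implies (1.3) with the constant $\kappa$, and this gives Anderson's inequality back with $\sqrt\kappa$. A crude estimate therefore proves both.

Section 2 contains the complete proof of the convexity theorem and its consequence for independent rows. Section 3, on which nothing else depends, shows that the method is not confined to the normal distribution.

## 2 Convexity theorems concerning the constraint (1.2)

**PROOF OF THEOREM 1.** Fix $k\ge1$. Let $\gamma$ be a standard normal vector in $\mathbb R^k$ and let $\varphi$ be its density. Denote by $\mathcal N$ the class of random vectors distributed as $B\gamma$, where $B$ is any matrix with $k$ columns and any number of rows. Since $k$ is arbitrary, it suffices to prove (1.3) for $\eta\in\mathcal N$. Let $\kappa$ be the smallest nonnegative constant such that

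$$\mathsf P(|\eta-d|\le r)\le\kappa\,\mathsf P(|\eta|\le r) \tag{2.1}$$

for all $\eta\in\mathcal N$ and all vectors $d,r$ of the same size as $\eta$.

*(a) The constant exists, and $\kappa\le 2^k$.* Let $\eta=B\gamma$. We may assume that the closed set $D=\{t : |Bt-d|\le r\}$ is not empty. Let $t_0$ be a point of $D$ nearest to the origin, and put $T(t)=(t-t_0)/2$. For $t\in D$ the triangle inequality gives

$$|B\,T(t)|\le\tfrac12|Bt-d|+\tfrac12|Bt_0-d|\le r,\qquad \|T(t)\|\le\|t\|.$$

Since $\varphi$ is a decreasing function of the norm,

$$\mathsf P(|\eta|\le r)\ge\int_{T(D)}\varphi(t)\,dt=2^{-k}\int_D\varphi(T(t))\,dt\ge2^{-k}\,\mathsf P(|\eta-d|\le r).$$

*(b) Inequality (1.3) holds up to the factor $\kappa$.* Take independent copies $\eta_1,\eta_2$ of $\eta\in\mathcal N$. The vectors $u=(\eta_1+\eta_2)/2$ and $v=(\eta_1-\eta_2)/2$ are jointly normal and uncorrelated, hence independent. Also $v\in\mathcal N$, since it is distributed as $\eta/\sqrt2$. The conditions $u+v\le c+d$ and $u-v\le c-d$ together say that $|v-d|\le c-u$. Thus

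$$F(c+d)F(c-d)=\mathsf P(|v-d|\le c-u)\le\kappa\,\mathsf P(|v|\le c-u)=\kappa F(c)^2. \tag{2.2}$$

The inequality is (2.1), applied to $v$ conditionally on $u$. The last equality is the first one with $d=0$.

*(c) We have $\kappa\le1$.* If $\eta\in\mathcal N$, then the stacked vector $(\eta,-\eta)$ also belongs to $\mathcal N$. At the points $(r+d,\,r-d)$ and $(r-d,\,r+d)$, and at their midpoint $(r,r)$, its distribution function takes the values

$$\mathsf P(|\eta-d|\le r),\qquad\mathsf P(|\eta+d|\le r),\qquad\mathsf P(|\eta|\le r).$$

The first two are equal, because $\eta$ and $-\eta$ have the same distribution. So (2.2), applied to $(\eta,-\eta)$, reads

$$\mathsf P(|\eta-d|\le r)^2\le\kappa\,\mathsf P(|\eta|\le r)^2 .$$

This is (2.1) with $\sqrt\kappa$ in place of $\kappa$. By minimality $\kappa\le\sqrt\kappa$, so $\kappa\le1$, and (2.2) gives (1.3). $\square$

We turn to the main theorem. Write $\xi_1,\dots,\xi_{n+1}$ for the columns of the matrix $(A,-\beta)$.

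**THEOREM 2** (Prékopa [8, Theorem 3]) *Let $\xi_1,\dots,\xi_{n+1}$ be jointly normal, possibly degenerate. Assume that there are a covariance matrix $C=(c_{ij})$ and real numbers $s_{ij}$ such that*

$$\mathsf E\big[(\xi_i-\mathsf E\xi_i)(\xi_j-\mathsf E\xi_j)'\big]=s_{ij}C,\qquad i,j=1,\dots,n+1. \tag{2.3}$$

*Then $\{x\in\mathbb R^n : G(x)\ge p\}$ is convex for every $p\ge1/2$.*

**PROOF.** Let $\eta$ be normal with zero expectation and covariance matrix $C$, and let $F$ be its distribution function. The set $Q=\{y : F(y)\ge p\}$ is closed, because $F$ is nondecreasing and continuous from the right. By Theorem 1 it contains the midpoint of any two of its points. Hence $Q$ is convex.

The function $L(x)=\mathsf E(\beta-Ax)$ is affine. By (2.3), the covariance matrix of the normal vector $Ax-\beta$ is a multiple of $C$. Write it as $\sigma(x)^2C$ with $\sigma(x)\ge0$, taking $\sigma=0$ if $C=0$. Then

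$$G(x)=\mathsf P\big(\sigma(x)\eta\le L(x)\big). \tag{2.4}$$

The function $\sigma$ is convex. Indeed, if $C\neq0$, then some $c_{ll}$ is positive, and $\sqrt{c_{ll}}\,\sigma(x)$ is the $L^2$-norm of the $l$th component of $Ax-\beta+L(x)$, which is affine in $x$.

Moreover, $G(x)\ge p$ implies $L(x)\ge0$. This is because a normal variable with zero expectation, degenerate or not, lies at or below a negative number with probability less than $1/2$.

Now let $x^{(1)},x^{(2)}$ satisfy (1.2), and let $x=\lambda_1x^{(1)}+\lambda_2x^{(2)}$, where $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2=1$. Put $\sigma_i=\lambda_i\sigma(x^{(i)})$ and $y_i=\lambda_iL(x^{(i)})$. Then $y_i\ge0$ and $\mathsf P(\sigma_i\eta\le y_i)\ge p$ for $i=1,2$. We claim that

$$\mathsf P\big((\sigma_1+\sigma_2)\eta\le y_1+y_2\big)\ge p. \tag{2.5}$$

If $\sigma_1$ or $\sigma_2$ vanishes, this follows from $y_1,y_2\ge0$. Otherwise $(y_1+y_2)/(\sigma_1+\sigma_2)$ is a convex combination of the points $y_1/\sigma_1$ and $y_2/\sigma_2$ of $Q$, so it belongs to $Q$, as claimed.

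Finally, $0\le\sigma(x)\le\sigma_1+\sigma_2$ and $L(x)=y_1+y_2\ge0$. The event in (2.5) therefore implies $\sigma(x)\eta\le L(x)$, whatever the signs of the components of $\eta$. By (2.4), $G(x)\ge p$. $\square$

The companion result for independent rows is a special case.

**THEOREM 3** (Prékopa [8, Theorem 4]) *Let the rows of $(A,-\beta)$ be independent normal vectors with covariance matrices $a_1S,\dots,a_mS$, where $S=(s_{ij})$ is a covariance matrix and $a_1,\dots,a_m\ge0$. Then $\{x\in\mathbb R^n : G(x)\ge p\}$ is convex for every $p\ge1/2$.*

**PROOF.** Condition (2.3) holds with $C=\operatorname{diag}(a_1,\dots,a_m)$. $\square$

## 3 The same argument for more general integrals

The remaining theorem of [8], Theorem 5, concerns a different model, in which logarithmic concavity of a probability distribution is a hypothesis. We do not treat that model again. Its hypothesis is usually verified through the Prékopa–Leindler inequality, and steps (a)–(c) also prove the following midpoint form of that inequality. All integrals are taken over $\mathbb R^k$.

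**THEOREM 4** *Let $f,g,h$ be nonnegative, bounded, integrable Borel functions on $\mathbb R^k$ such that $f(x)g(y)\le h\big(\frac{x+y}2\big)^2$ for all $x,y$. Then*

$$\int f\int g\le\Big(\int h\Big)^2. \tag{3.1}$$

**PROOF.** Let $\kappa$ now be the smallest nonnegative constant such that $\int f\le\kappa\int h$ for all nonnegative, bounded, integrable Borel functions $f,h$ satisfying

$$f(x)f(y)\le h\Big(\frac{x-y}2\Big)^2,\qquad x,y\in\mathbb R^k. \tag{3.2}$$

(a) Given such a pair, choose $y$ with $f(y)\ge\frac14\sup f$. Then $f(x)^2\le4f(x)f(y)$, so $f(x)\le2h\big(\frac{x-y}2\big)$ for all $x$. Hence $\kappa$ exists and is at most $2^{k+1}$.

(b) Let $f,g,h$ be as in the theorem. For fixed $u$ put $f_u(v)=f(u+v)g(u-v)$ and $h_u(v)=h(u+v)h(u-v)$. Then

$$f_u(v)f_u(w)=\big[f(u+v)g(u-w)\big]\big[f(u+w)g(u-v)\big]\le h_u\Big(\frac{v-w}2\Big)^2,$$

so $\int f_u\le\kappa\int h_u$. Integrate over $u$ and substitute $(x,y)=(u+v,\,u-v)$ on both sides. The Jacobians cancel, and we obtain

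$$\int f\int g\le\kappa\Big(\int h\Big)^2. \tag{3.3}$$

(c) If $f,h$ satisfy (3.2), then (3.3) applies with $g(y)=f(-y)$ and gives $\int f\le\sqrt\kappa\int h$. Thus $\kappa\le\sqrt\kappa$, so $\kappa\le1$, and (3.1) follows from (3.3). $\square$
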